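\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{ON THE STABILITY OF EXACT LINESEARCH\\ QUASI-NEWTON METHODS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact linesearch quasi-Newton methods reproduce the method of conjugate gradients when the function is quadratic and the arithmetic is exact. We prove an equivalence that needs neither assumption. The gradients of $K$ iterations in $n$ variables are a linear image of those of exact conjugate gradients on a quadratic problem in $n+K$ variables. The spectrum of this problem consists of the original eigenvalues, each taken once, and the $K$ scaling parameters of the secant condition. This holds up to the sum of the local errors, with no condition number involved. We also prove a converse.

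The scaling parameters do not affect the exact iterates on a quadratic, but they decide stability. Suppose that they are at most twice the smallest eigenvalue, which for BFGS means that the initial matrix is at most twice the Hessian. Then the iterates computed in floating-point arithmetic are close to exact conjugate gradient iterates for a nearby problem of the same dimension, and termination in $n$ iterations survives with a logarithmic number of bits. The constant two is best possible in our error model. For larger parameters we determine the worst-case delay of termination.
\end{abstract}

\section{Introduction}

We consider quasi-Newton methods (QN) with exact linesearch for the problem
\begin{equation}\label{qp}
\mathop{\rm minimize}_{x\in\R^n}\quad \tfrac12 x^THx+c^Tx,\tag{QP}
\end{equation}
where $H=H^T\succ0$, and for convex functions that are not quadratic. The gradient at $x_k$ is denoted by $g_k$, and the search direction is $p_k=-N_kg_k$, where $N_k=B_k^{-1}$ approximates the inverse of the Hessian. The updates satisfy a scaled secant condition
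\[
N_{k+1}(g_{k+1}-g_k)=\rho_k(x_{k+1}-x_k),\qquad \rho_k>0,
\]
with $\rho_k=1$ for BFGS. The eigenvalues of $N_0H$ are denoted by $\lambda_1\le\dots\le\lambda_n$.

On (\ref{qp}) and in exact arithmetic, these methods give the iterates of the preconditioned method of conjugate gradients (PCG), whatever the values of $\rho_k$ \cite{Huang,Nazareth}. Necessary and sufficient conditions for such an equivalence are given by Kolda, O'Leary and Nazareth \cite{KON} and by Forsgren and Odland \cite{FO}. The latter use the freedom in the secant condition to obtain positive definite rank-one updates. They leave open what happens in finite precision and on near-quadratic functions. In finite precision the methods are far from equivalent \cite{HZ}. Ek and Forsgren \cite{EF} report experiments in which computed BFGS follows \emph{exact} PCG while computed PCG does not. They call the terms that carry the free parameters stabilizers, and suggest that some choices may give numerical stability.

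We show that the equivalence persists in an exact form. Let $\eta$ be the sum of the relative errors made in $K$ iterations, whether they come from rounding, from the linesearch or from a varying Hessian. Then the gradients are a linear image of the gradients of exact PCG on a problem of dimension $n+K$ whose eigenvalues are within a factor $e^\eta$ of
\begin{equation}\label{eqn-list}
\lambda_1,\dots,\lambda_n,\ \rho_0,\dots,\rho_{K-1}.
\end{equation}
No smallness of $\eta$ is required.

It follows that the position of the $\rho_k$ decides how errors propagate. If $\rho_k\le2\lambda_1$, we show that all gradients are within $O(nK^2\eta)$ of those of exact PCG on a nearby problem of dimension $n$. For BFGS the condition reads $B_0\preceq 2H$. If 2 is replaced by any larger constant, errors can be amplified exponentially in $n$. For a constant parameter $\rho$, the error after $n+m$ iterations is reduced by a factor
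\[
O\Big(\sqrt n\,\eta^{m+1}\prod_{i=1}^n\max\{1,\rho/\lambda_i-1\}\Big),
\]
and we show that the corresponding delay does occur. A rounding error analysis turns the upper bounds into results on the usual implementation of BFGS.

The closest earlier result is Greenbaum's theorem on conjugate gradients in finite precision \cite{Greenbaum}, from which we take the idea of comparing with an exact computation in higher dimension. There the larger matrix may have a cluster around \emph{every} original eigenvalue. Musco, Musco and Sidford \cite{MMS} give matrices of condition number $\kappa$ and order $O(\log^2\kappa)$ for which the resulting bound, with $O(\log\kappa)$ bits, requires of the order of $\kappa^{1/5}$ iterations or more. In (\ref{eqn-list}) no original eigenvalue is copied, and this is why finite termination survives. Our device of adding one coordinate per iteration is modelled on Sheffield's observation on the modified Gram--Schmidt method, as used by Bj\"orck and Paige \cite{BP} and Paige \cite{Paige}. Backward stability is known for Krylov methods that orthogonalize explicitly against all earlier vectors \cite{DGRS}, which QN does not do.

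For QN, Oren and Luenberger \cite{OL} observed that an update introduces a unit eigenvalue, and used its position to explain sensitivity to linesearch errors. BFGS with bounded noise converges to a neighborhood of the solution \cite{XBN}, and the nonasymptotic rates of \cite{RN,JJM} become superlinear after a number of iterations of order at least $n\log\kappa$. These results do not retain the relation to PCG. We know of no earlier backward error analysis of that relation.

Section~\ref{sec-background} describes PCG and our model of perturbed QN. The equivalence and its converse are proved in Section~\ref{sec-equiv}. Section~\ref{sec-param} contains the results on termination and stability, and Section~\ref{sec-fp} the rounding error analysis. Other update matrices and nonquadratic functions are treated in Section~\ref{sec-other}, and Section~\ref{sec-concl} concludes.

\section{Background}\label{sec-background}

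All positive definite matrices are symmetric, and we identify them with quadratic forms. We write $\norm{v}_X=(v^TXv)^{1/2}$, and $X\oplus Y$ for a block diagonal matrix. Relative perturbations are measured in the Thompson metric
\[
d(X,Y)=\min\{t\ge0: e^{-t}Y\preceq X\preceq e^tY\}.
\]
It is invariant under inversion and congruence, it does not increase when both forms are restricted to a subspace, and $d(X\oplus X',Y\oplus Y')=\max\{d(X,Y),d(X',Y')\}$. The symbol $O(\cdot)$ hides absolute constants only, and for vectors and matrices it refers to the 2-norm. By $c_0$ we denote a sufficiently small positive absolute constant.

\begin{definition}[PCG]
For $H\succ0$ and $N\succ0$, the \emph{PCG gradients of $(H,N,g_0)$} are given by $p_0=-Ng_0$ and
\[
g_{k+1}=g_k-\frac{g_k^Tp_k}{p_k^THp_k}Hp_k,\qquad
p_{k+1}=-Ng_{k+1}+\frac{\norm{g_{k+1}}_N^2}{\norm{g_k}_N^2}p_k .
\]
If $r$ is the first index with $g_r=0$, we let $g_k=0$ for $k>r$.
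\end{definition}

We use the following standard facts, see, e.g., \cite{LS}. It holds that $g_k=\pi_k(HN)g_0$, where the \emph{residual polynomial} $\pi_k$ minimizes $\norm{\pi(HN)g_0}_{H^{-1}}$ over the polynomials $\pi$ of degree at most $k$ with $\pi(0)=1$. For $k\le r$, $\pi_k$ has $k$ simple zeros in the convex hull of the spectrum of $NH$, and the zeros of $\pi_{k-1}$ and $\pi_k$ interlace. We let $\pi_k=\pi_r$ for $k>r$. On (\ref{qp}), $\norm{g_k}_{H^{-1}}=\norm{x_k-x^*}_H$, where $x^*$ is the solution.

PCG can also be described without search directions.

\begin{lemma}\label{lem-pcg}
Let $\W_0$ be the whole space. The PCG gradients of $(H,N,g_0)$ are generated by letting $\W_{k+1}=\{w\in\W_k:w^TNg_k=0\}$ and letting $g_{k+1}$ be the $H^{-1}$-orthogonal projection of $g_k$ onto $\W_{k+1}$.
\end{lemma}

\begin{proof}
For PCG and $k<r$, $\W_{k+1}$ is the orthogonal complement of $\spn\{Ng_0,\dots,Ng_k\}=\spn\{p_0,\dots,p_k\}$. It contains $g_{k+1}$, and $H^{-1}(g_{k+1}-g_k)$ is a multiple of $p_k$.
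\end{proof}

Next we define perturbed QN. Any sequence is allowed, and we record how far each iteration is from an exact one.

\begin{definition}[Run and local errors]\label{def-run}
A \emph{run} with parameters $\rho_0,\dots,\rho_{K-1}>0$ is a sequence $(H_k,N_k,g_k)$, $k=0,\dots,K$, in dimension $n$, with $H_k\succ0$, $N_k\succ0$, and $g_k\ne0$ for $k<K$. For $k<K$, let
\[
p_k=-N_kg_k,\quad \theta_k=-\frac{g_k^Tp_k}{p_k^TH_kp_k},\quad s_k=\theta_kp_k,\quad y_k=H_ks_k,\quad \sigma_k=s_k^Ty_k,
\]
let $\bar s_k=s_k/\sqrt{\sigma_k}$, $\bar y_k=y_k/\sqrt{\sigma_k}$, $V_k=I-\bar s_k\bar y_k^T$, and let
\begin{equation}\label{eqn-update}
N_k^+=V_kN_kV_k^T+\rho_k\bar s_k\bar s_k^T .
\end{equation}
The \emph{local errors} are
\[
\epsilon_k=\frac{\norm{g_{k+1}-g_k-y_k}_{H_k^{-1}}}{\norm{y_k}_{H_k^{-1}}}+d(H_k,H_{k+1}),\qquad \nu_k=d(N_{k+1},N_k^+),
\]
and the \emph{total error} is $\eta=\sum_{k<K}(\epsilon_k+\nu_k)$.
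\end{definition}

For $\rho_k=1$, (\ref{eqn-update}) is the BFGS update. Other updates are reduced to (\ref{eqn-update}) in Section~\ref{sec-other}. On (\ref{qp}) we have $H_k=H$, and a relative error $\epsilon$ in the steplength gives $\epsilon_k=|\epsilon|$ and $\nu_k=0$. For any run we write $H=H_0$ and $R=\diag(\rho_0,\dots,\rho_{K-1})$, and $\lambda_1\le\dots\le\lambda_n$ are the eigenvalues of $N_0H$.

\section{Equivalence of perturbed QN and exact PCG}\label{sec-equiv}

By Lemma~\ref{lem-pcg}, an iteration of PCG restricts two quadratic forms to a hyperplane. An iteration of QN does the same after one coordinate has been added. To see this, define for $v\in\R^n$ and $z$ of any dimension
\[
J_k(v,z)=(V_k^Tv,\ \bar s_k^Tv,\ z).
\]

\begin{lemma}\label{lem-J}
The map $J_k$ is a bijection onto the hyperplane $\{(w,t,z):s_k^Tw=0\}$, and $J_k(g_k+y_k,0)=(g_k+y_k,0,0)$. In addition,
\begin{align}
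J_k^T(H_k^{-1}\oplus 1\oplus I)J_k&=H_k^{-1}\oplus I,\label{eqn-JH}\\
J_k^T(M\oplus\rho_k\oplus R')J_k&=(V_kMV_k^T+\rho_k\bar s_k\bar s_k^T)\oplus R'\label{eqn-JN}
\end{align}
for all symmetric $M$ and $R'$ of matching orders.
\end{lemma}

\begin{proof}
Since $\bar s_k^T\bar y_k=1$, every $v$ is uniquely $w+t\bar y_k$ with $s_k^Tw=0$, and then $J_k(v,z)=(w,t,z)$. The choice of $\theta_k$ gives $s_k^T(g_k+y_k)=0$. Since $H_k^{-1}\bar y_k=\bar s_k$, we have $\norm{v}^2_{H_k^{-1}}=\norm{w}^2_{H_k^{-1}}+t^2$, which is (\ref{eqn-JH}). Finally, (\ref{eqn-JN}) follows from the definition of $J_k$.
\end{proof}

We now give the main result.

\begin{theorem}\label{thm-equiv}
For every run there are positive definite matrices $\tilde H$ and $\tilde N$ of order $n+K$, with $\tilde N(g_0,0)=(N_0g_0,0)$ and
\begin{equation}\label{eqn-dist}
d(\tilde H,H_0\oplus I)\le\sum_{k<K}\epsilon_k,\qquad d(\tilde N,N_0\oplus R)\le\sum_{k<K}\nu_k,
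\end{equation}
such that the PCG gradients $\tilde g_k$ of $(\tilde H,\tilde N,(g_0,0))$ satisfy, for $k=0,\dots,K$,
\begin{gather}
g_k=Z\tilde g_k,\quad\mbox{where } Z=(\,I\ \ \bar y_0\ \cdots\ \bar y_{K-1}),\qquad \norm{g_k}_{N_k}=\norm{\tilde g_k}_{\tilde N},\label{eqn-Z}\\
e^{-\tau_k}\norm{\tilde g_k}^2_{\tilde H^{-1}}\le\norm{g_k}^2_{H_k^{-1}}\le e^{\tau_k}\norm{\tilde g_k}^2_{\tilde H^{-1}},\quad\mbox{where }\tau_k=\sum_{k\le i<K}\epsilon_i.\label{eqn-energy}
\end{gather}
\end{theorem}

\begin{proof}
We use induction on $K$. For $K=0$, take $\tilde H=H_0$ and $\tilde N=N_0$. For $K\ge1$, apply the result to the run with indices $1,\dots,K$. This gives matrices $H'$ and $N'$ of order $n+K-1$ and PCG gradients $g_1'=(g_1,0),g_2',\dots,g_K'$. Let $R'$ and $Z'$ be the corresponding $R$ and $Z$.

Let $J=J_0$ map $\R^{n+K-1}$ onto the hyperplane $\W$ of Lemma~\ref{lem-J}. Put
\[
\tilde g_0=(g_0,0,0),\qquad \tilde g_k=Jg_k'\quad(k\ge1),\qquad \tilde y=\tilde g_1-\tilde g_0 .
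\]
Since $s_0^Tg_0=-\sigma_0\ne0$, neither $\tilde g_0$ nor $\tilde y$ lies in $\W$. We may therefore define $\tilde N\succ0$ and $\tilde H\succ0$ by
\begin{align}
\norm{Jv+t\tilde g_0}_{\tilde N}^2&=\norm{v}^2_{N'}+t^2\norm{g_0}^2_{N_0},\label{eqn-defN}\\
\norm{Jv+t\tilde y}_{\tilde H^{-1}}^2&=\norm{v}^2_{(H')^{-1}}+t^2\sigma_0,\label{eqn-defH}
\end{align}
for $v\in\R^{n+K-1}$ and $t\in\R$.

By (\ref{eqn-defN}), $\W$ is the $\tilde N$-orthogonal complement of $\tilde g_0$. By (\ref{eqn-defH}), $\tilde g_1$ is the $\tilde H^{-1}$-orthogonal projection of $\tilde g_0$ onto $\W$. On $\W$, the two forms correspond under $J$ to $N'$ and $(H')^{-1}$. Lemma~\ref{lem-pcg} thus shows that the $\tilde g_k$ are the PCG gradients of $(\tilde H,\tilde N,\tilde g_0)$.

The vector $(N_0\oplus R)\tilde g_0=(-p_0,0,0)$ is orthogonal to $\W$, so (\ref{eqn-JN}) gives
\[
\norm{Jv+t\tilde g_0}^2_{N_0\oplus R}=\norm{v}^2_{N_0^+\oplus R'}+t^2\norm{g_0}^2_{N_0}.
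\]
A comparison with (\ref{eqn-defN}) shows that $\tilde N\tilde g_0=(N_0\oplus R)\tilde g_0$ and
\[
d(\tilde N,N_0\oplus R)=d(N',N_0^+\oplus R')\le d(N',N_1\oplus R')+\nu_0\le\sum_{k<K}\nu_k .
\]

Let $a=g_1-g_0-y_0$ and $\alpha=\norm{a}_{H_0^{-1}}/\sqrt{\sigma_0}$, so that $\epsilon_0=\alpha+d(H_0,H_1)$. By Lemma~\ref{lem-J}, $\tilde y=(y_0,0,0)+J(a,0)$. In the form $H_0^{-1}\oplus I$, the vector $(y_0,0,0)$ is orthogonal to $\W$ and has squared norm $\sigma_0$. Hence (\ref{eqn-JH}) gives
\begin{equation}\label{eqn-shear}
\norm{Jv+t\tilde y}^2_{H_0^{-1}\oplus I}=\norm{v+t(a,0)}^2_{H_0^{-1}\oplus I}+t^2\sigma_0 .
\end{equation}
Compare this with the form $\norm{v}^2_{H_0^{-1}\oplus I}+t^2\sigma_0$. In suitable orthonormal coordinates for the latter, the map $(v,t)\mapsto(v+t(a,0),t)$ is $I\oplus\left(\begin{smallmatrix}1&\alpha\\0&1\end{smallmatrix}\right)$, whose extreme singular values are $e^{\pm\operatorname{arsinh}(\alpha/2)}$. The latter form is therefore within distance $\alpha$ of (\ref{eqn-shear}). It is within distance $d(H_0,H_1)+d(H',H_1\oplus I)$ of (\ref{eqn-defH}). This proves (\ref{eqn-dist}).

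For $k=0$, (\ref{eqn-Z}) and (\ref{eqn-energy}) follow from (\ref{eqn-defN}) and (\ref{eqn-dist}). For $k\ge1$ they follow from the induction hypothesis, (\ref{eqn-defN}), (\ref{eqn-defH}) and the identity $ZJ=Z'$.
\end{proof}

For $\eta=0$, Theorem~\ref{thm-equiv} is the classical equivalence, since the added coordinates are then never reached. In general, the backward error is the sum of the local errors, without any amplification.

The next result is a converse. Consider runs with a constant parameter in which only the matrices are perturbed. For these, the condition of Theorem~\ref{thm-equiv} on a sequence of error norms is sufficient as well as necessary, apart from a factor $2K$ in the size of the perturbation.

\begin{theorem}\label{thm-converse}
Let $H\succ0$ and $N_0\succ0$ have order $n$, and let $\rho>0$. Let $\tilde N\succ0$, of order $n+m$, satisfy $d(\tilde N,N_0\oplus\rho I)\le\nu$ and $\tilde N(g_0,0)=(N_0g_0,0)$. Assume that the PCG gradients $\tilde g_k$ of $(H\oplus I,\tilde N,(g_0,0))$ are nonzero for $k<K$. Then there is a run starting at $(H,N_0,g_0)$, with $\rho_k=\rho$, $\epsilon_k=0$ and $\nu_k\le2\nu$, such that $\norm{g_k}_{H^{-1}}=\norm{\tilde g_k}_{H^{-1}\oplus I}$ for $k=0,\dots,K$.
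\end{theorem}

\begin{proof}
By appending a block $\rho I$ to $\tilde N$, we may assume $m\ge K$. Let $\W_k$ be the subspaces of Lemma~\ref{lem-pcg} for the large problem. We construct $g_k$, matrices $N_k$ and $M_k$ of order $n$, and $\tilde N_k$ of order $n+m-k$ with the following properties.
\begin{itemize}
\item[(a)] $d(\tilde N_k,M_k\oplus\rho I)\le\nu$, $d(N_k,M_k)\le\nu$ and $\tilde N_k(g_k,0)=(N_kg_k,0)$.
\item[(b)] There is a linear bijection from $\R^{n+m-k}$ to $\W_k$ that maps $(g_k,0)$ to $\tilde g_k$, and under which $H^{-1}\oplus I$ and $\tilde N$ pull back to $H^{-1}\oplus I$ and $\tilde N_k$.
\end{itemize}
For $k=0$, take $M_0=N_0$ and $\tilde N_0=\tilde N$. Given the objects for some $k<K$, let $g_{k+1}=g_k+y_k$. An orthogonal change of the last $m-k$ coordinates preserves (a) and (b), so we may assume that the last $m-k-1$ entries of $\tilde N_k(g_{k+1},0)$ vanish. Let
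\[
\tilde N_{k+1}=J_k^T\tilde N_kJ_k,\qquad M_{k+1}=V_kM_kV_k^T+\rho\bar s_k\bar s_k^T,
\]
and let $N_{k+1}$ be the leading $n\times n$ block of $\tilde N_{k+1}$.

The first inequality of (a) for $k+1$ follows from (\ref{eqn-JN}), and the second by restriction. The equality holds because $J_k^T$ leaves the last $m-k-1$ entries of a vector unchanged. By (a), the range of $J_k$ is the $\tilde N_k$-orthogonal complement of $(g_k,0)$. The $(H^{-1}\oplus I)$-orthogonal projection of $(g_k,0)$ onto it is $J_k(g_{k+1},0)$. Lemma~\ref{lem-pcg} and (\ref{eqn-JH}) thus give (b) for $k+1$.

Finally, (\ref{eqn-JN}) gives $d(N_k^+,M_{k+1})\le d(N_k,M_k)\le\nu$, so that $\nu_k\le2\nu$. The equality of norms follows from (b).
\end{proof}

\section{Results on the scaling parameters}\label{sec-param}

The local errors are unchanged if $(H_k,N_k,g_k)$ is replaced by $(SH_kS^T,S^{-T}N_kS^{-1},Sg_k)$ for a nonsingular $S$. They are also unchanged if all $g_k$, or all $N_k$ and $\rho_k$, are multiplied by one positive number. In the proofs of this section we therefore assume
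\[
H=I,\qquad N_0=\diag(\lambda_1,\dots,\lambda_n),\qquad\lambda_1=1,\qquad\norm{g_0}=1,
\]
and write $\Lambda=N_0\oplus R$ and $b=(g_0,0)$. We also assume $K\ge1$. Theorem~\ref{thm-equiv} then takes the following form.

\begin{lemma}\label{lem-spectral}
There are a nonsingular $G$ and a diagonal $\tilde\Lambda$ such that $\tilde H^{-1}=G^TG$, $\tilde N=G^T\tilde\Lambda G$ and $d(\tilde\Lambda,\Lambda)\le\eta$. The residual polynomials $\tilde\pi_k$ of the large problem minimize $\norm{\pi(\tilde\Lambda)Gb}$, and
\begin{equation}\label{eqn-poly}
G\tilde g_k=\tilde\pi_k(\tilde\Lambda)Gb,\qquad \norm{g_k}\le e^{\eta/2}\norm{G\tilde g_k}.
\end{equation}
If $\eta\le1$, there are matrices $\Delta$ and $\Delta'$ of norm $O(\eta)$ such that
\begin{equation}\label{eqn-comm}
\tilde\Lambda G-G\Lambda=\tilde\Lambda^{1/2}\Delta\Lambda^{1/2}+\Delta'\Lambda .
\end{equation}
\end{lemma}

\begin{proof}
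Diagonalize $\tilde H^{-1}$ and $\tilde N$ simultaneously. By (\ref{eqn-dist}) and the Courant--Fischer theorem, the diagonal of $\tilde\Lambda$ can be ordered so that $d(\tilde\Lambda,\Lambda)\le\eta$. The equality in (\ref{eqn-poly}) follows from $\tilde H\tilde N=G^{-1}\tilde\Lambda G$. The inequality follows from (\ref{eqn-energy}) and $d(H_0,H_k)\le\sum_{i<k}\epsilon_i$. By (\ref{eqn-dist}), the singular values of $G$ and of $F=\tilde\Lambda^{1/2}G\Lambda^{-1/2}$ lie in $[e^{-\eta/2},e^{\eta/2}]$. Hence $\Delta=F-F^{-T}$ and $\Delta'=G^{-T}-G$ have norm $O(\eta)$, and they satisfy (\ref{eqn-comm}).
\end{proof}

\subsection{Results on finite termination}

\begin{proposition}\label{prop-term}
Consider a run with total error $\eta$.
\begin{itemize}
\item[(i)] Let $0\le j<n$, let $[\alpha,\beta]\subset(0,\infty)$ contain $\lambda_1,\dots,\lambda_{n-j}$ and all $\rho_k$, and let $\tilde\kappa=e^{2\eta}\beta/\alpha$. Then, for $j\le k\le K$,
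\[
\norm{g_k}_{H^{-1}}\le2e^\eta\Big(\frac{\sqrt{\tilde\kappa}-1}{\sqrt{\tilde\kappa}+1}\Big)^{k-j}\norm{g_0}_{H^{-1}} .
\]
\item[(ii)] If $\rho_k=\rho$ for all $k$, $K=n+m$ with $m\ge0$, and $K\eta\le1$, then
\[
\norm{g_{n+m}}_{H^{-1}}=O(\sqrt n\,\Omega\,\eta^{m+1})\norm{g_0}_{H^{-1}},\quad\mbox{where }\Omega=\prod_{i=1}^n\max\{1,\rho/\lambda_i-1\}.
\]
\end{itemize}
\end{proposition}

\begin{proof}
In (i), at most $j$ diagonal entries of $\tilde\Lambda$ lie outside $[e^{-\eta}\alpha,e^\eta\beta]$, and they lie to the right of this interval. For each such entry $\tilde\lambda$, the factor $1-t/\tilde\lambda$ has modulus at most one on the interval. Multiply these factors by the normalized Chebyshev polynomial of degree $k-j$ for the interval, and use (\ref{eqn-poly}) and $\norm{Gb}\le e^{\eta/2}$.

For (ii), write $\tilde\Lambda=\diag(\tilde\lambda_1,\dots,\tilde\lambda_n)\oplus\tilde R$ and $\omega_i=\max\{1,\rho/\lambda_i-1\}$, so that $\rho/\lambda_i\le2\omega_i$. Let
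\[
\pi(t)=(1-t/\rho)^m\prod_{i=1}^n(1-t/\tilde\lambda_i).
\]
If $w_j$ denotes the last $K$ entries of column $j$ of $G$, then
\[
\norm{\pi(\tilde\Lambda)Gb}\le\sum_{j\le n}|b_j|\,\norm{\pi(\tilde R)w_j}.
\]
By (\ref{eqn-comm}), $\norm{(\tilde R-\lambda_jI)w_j}=O(\eta)(\sqrt{\rho\lambda_j}+\lambda_j)$. Since $\tilde\lambda_j=(1+O(\eta))\lambda_j$ and $\norm{w_j}=O(1)$, this gives
\[
\norm{(I-\tilde R/\tilde\lambda_j)w_j}=O(\eta\,\omega_j).
\]
The other factors of $\pi(\tilde R)$ satisfy
\[
\norm{I-\tilde R/\tilde\lambda_i}\le\max\{1,e^{2\eta}\rho/\lambda_i-1\}\le(1+O(\eta))\omega_i,\qquad\norm{I-\tilde R/\rho}\le\eta e^\eta .
\]
As $K\eta\le1$, we obtain $\norm{\pi(\tilde R)w_j}=O(\Omega\eta^{m+1})$. The result follows from (\ref{eqn-poly}) and $\sum_j|b_j|\le\sqrt n$.
\end{proof}

Part (i) says that each large outlying eigenvalue costs one iteration, as in exact arithmetic. This bound is known to fail for conjugate gradients in finite precision \cite{GS}. Part (ii) allows a delay of about $\log\Omega/\log(1/\eta)$ iterations. The following example shows that such a delay occurs.

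\begin{example}\label{ex-delay}
Let $n\ge4$, $\ell=n-2$, $m\ge0$ and $0<\nu\le1/2$, and assume that
\begin{equation}\label{eqn-delay}
\rho\ge2(m+3)\ell^2,\qquad (5/\nu)^{m+2}\le\big(\rho/(2\ell^2)\big)^{\ell}.
\end{equation}
We construct a run with $\lambda_1=1$, $\lambda_n\le(1+\nu)\rho$, $\rho_k=\rho$, $\epsilon_k=0$ and $\nu_k\le2\nu$, for which
\[
\norm{g_{n+m}}_{H^{-1}}\ge\tfrac1{16}\norm{g_0}_{H^{-1}} .
\]
Take as nodes $t_i$ the $\ell$ Chebyshev extreme points of $[1,\ell^2]$ and the $m+3$ Chebyshev extreme points of $[\rho,(1+\nu)\rho]$. Let $L_i$ be the Lagrange basis for these $n+m+1$ nodes, and let $S=\sum_i|L_i(0)|$.

For each group of nodes alone, the corresponding sum is the modulus at zero of the Chebyshev polynomial of its interval. This is at most $((\ell+1)/(\ell-1))^{\ell-1}\le e^2$ for the first group and at most $(5/\nu)^{m+2}$ for the second. The presence of the other group multiplies the terms of the first sum by at most $(1-\ell^2/\rho)^{-m-3}\le2$, and those of the second by at most $(2\ell^2/\rho)^\ell$. Thus $S\le2e^2+1<16$.

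Let $\tilde N=\diag(t_i)$, and let $\tilde g_0$ be the unit vector with entries $(|L_i(0)|/S)^{1/2}$. If $\pi$ has degree at most $n+m$ and $\pi(0)=1$, the Cauchy--Schwarz inequality gives
\[
1=\sum_iL_i(0)\pi(t_i)\le S\norm{\pi(\tilde N)\tilde g_0}.
\]
The PCG gradients of $(I,\tilde N,\tilde g_0)$ therefore satisfy $\norm{\tilde g_{n+m}}\ge1/16$. Now rotate the last $m+3$ coordinates so that the last $m+1$ entries of both $\tilde g_0$ and $\tilde N\tilde g_0$ vanish. Let $N_0$ be the leading $n\times n$ block of $\tilde N$. Then $\tilde N$ and $N_0\oplus\rho I$ differ only in their trailing diagonal blocks of order $m+3$, and both blocks have their spectrum in $[\rho,(1+\nu)\rho]$. Theorem~\ref{thm-converse} gives the run.
\end{example}

Suppose that the local errors are bounded by $(\rho/\lambda_1)^{-a}$ for a fixed $a\ge1$, and let $\rho/\lambda_1\to\infty$. The bound of Proposition~\ref{prop-term}(ii) tends to zero if $a(m+1)>n$, whereas (\ref{eqn-delay}) eventually holds if $a(m+2)<n-2$. The worst-case delay is thus $n/a+O(1)$ iterations. After scaling, the example is a run of BFGS in which $B_0$ is an almost tight upper bound on $H$.

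\subsection{Results on the stability of the iterates}

If $\rho\le2\lambda_1$, then $\Omega=1$ and there is no delay. We now show that in this case the added dimensions can be removed altogether. We need a lemma on exact PCG. For a polynomial $q(t)=\sum_ja_j(1-t)^j$, let $|q|_1=\sum_j|a_j|$. This norm is submultiplicative.

\begin{lemma}\label{lem-wiener}
Consider PCG for $(H,N,g_0)$, where all eigenvalues of $NH$ are at least one, and let $\norm{q}_*=\norm{q(HN)g_0}_{H^{-1}}$. Then $|\pi_k|_1=1$ for all $k$. If $g_k\ne0$, then every $q$ of degree at most $k$ with $q(0)=0$ satisfies
\[
|q|_1\norm{\pi_k}_*\le2\sqrt k\,\norm{q}_* .
\]
\end{lemma}

\begin{proof}
For $0\le a\le1$, the polynomial $1-at=(1-a)+a(1-t)$ has nonnegative coefficients with sum one. Each $\pi_k$ is a product of such factors, so $|\pi_k|_1=1$.

Let $j<k$. By interlacing, we may write $\pi_j=\prod_{i=0}^j(1-a_it)$ and $\pi_{j+1}=\prod_{i=0}^j(1-a_i't)$, with $a_0=0$ and $0\le a_i\le a_i'\le1$. Let $\phi=(\pi_j-\pi_{j+1})/t$. Replacing one factor at a time and using $|t|_1=2$, we obtain
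\[
|\pi_j-\pi_{j+1}|_1\le2\sum_i(a_i'-a_i)=2\phi(0).
\]
By optimality, $\pi_j$ is orthogonal in $\norm{\cdot}_*$ to all polynomials of degree at most $j$ that vanish at zero, and in particular to $\phi-\phi(0)\pi_j$. Hence $\phi(0)\norm{\pi_j}_*\le\norm{\phi}_*\le\norm{t\phi}_*$. As $\norm{\pi_k}_*\le\norm{\pi_j}_*$, this gives
\[
|\pi_j-\pi_{j+1}|_1\norm{\pi_k}_*\le2\norm{\pi_j-\pi_{j+1}}_* .
\]
By the same orthogonality, the $k$ differences $\pi_j-\pi_{j+1}$ form an orthogonal basis of the polynomials of degree at most $k$ that vanish at zero. Expand $q$ in this basis and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{theorem}\label{thm-stable}
Consider a run with $\rho_k\le2\lambda_1$ for all $k$, and assume that $\zeta=nK\eta\le c_0$. Then there is a problem $(\hat H,\hat N,\hat g_0)$ of dimension $n$, with
\[
d(\hat H,H)=O(\zeta),\qquad d(\hat N,N_0)=O(\zeta),\qquad\norm{\hat g_0-g_0}_{H^{-1}}=O(\zeta)\norm{g_0}_{H^{-1}},
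\]
whose exact PCG gradients $\hat g_k$ satisfy
\[
\norm{g_k-\hat g_k}_{H^{-1}}=O(K\zeta)\norm{g_0}_{H^{-1}},\qquad k=0,\dots,K.
\]
\end{theorem}

\begin{proof}
We first split the spectrum. At most $n-1$ diagonal entries of $\Lambda$ exceed 2. Hence $[2,2+1/K]$ contains an interval $(\alpha,\beta)$ of length $1/(nK)$ that contains none of them. Let $L$ be the set of indices with $\Lambda_{ii}\le\alpha$ and let $U$ be the remaining set, which may be empty. Then $U\subset\{1,\dots,n\}$.

Multiplying the $(L,U)$ block of (\ref{eqn-comm}) by $\Lambda_U^{-1}$ gives
\[
G_{LU}=\tilde\Lambda_LG_{LU}\Lambda_U^{-1}+O(\eta).
\]
Since $1-e^\eta\alpha/\beta\ge1/(3nK)-2\eta\ge1/(6nK)$, it follows that $G_{LU}=O(\zeta)$. The $(U,U)$, $(U,L)$ and $(L,L)$ blocks of $G^TG=I+O(\eta)$ now give, in turn,
\[
G_{UU}^TG_{UU}=I+O(\zeta),\qquad G_{UL}=O(\zeta),\qquad G_{LL}^TG_{LL}=I+O(\zeta).
\]
In particular, $G_{LL}=Q+O(\zeta)$ for an orthogonal $Q$.

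Next we define the nearby problem. In block form with respect to $(L,U)$, let
\[
\hat G=I\oplus G_{UU},\qquad\hat\Lambda=\Lambda_L\oplus\tilde\Lambda_U,\qquad\hat b=(b_L,\ b_U+G_{UU}^{-1}G_{UL}b_L).
\]
These differ from $I$, $\Lambda$ and $b$ only in the indices of $U$. In the original ordering we may therefore write
\[
\hat G^T\hat G=\hat H^{-1}\oplus I,\qquad\hat G^T\hat\Lambda\hat G=\hat N\oplus R,\qquad\hat b=(\hat g_0,0).
\]
The bounds on $\hat H$ and $\hat g_0$ are immediate. The bound on $\hat N$ follows from
\[
G_{UU}^T\tilde\Lambda_UG_{UU}=\tilde N_{UU}-G_{LU}^T\tilde\Lambda_LG_{LU}=\tilde N_{UU}+O(\zeta^2),
\]
since $d(\tilde N_{UU},\Lambda_U)\le\eta$ and $\Lambda_U\succeq I$. Each eigenvalue of $\hat N\hat H$ is some $\lambda_i$ or a diagonal entry of $\tilde\Lambda_U$. It is thus at least one, and Lemma~\ref{lem-wiener} applies.

We now compare the two problems on a given polynomial $q$. Let
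\[
\tilde\Phi q=q(\tilde\Lambda)Gb,\qquad\hat\Phi q=(Q\oplus I)\,q(\hat\Lambda)\hat G\hat b,
\]
so that $\norm{\hat\Phi q}=\norm{q(\hat H\hat N)\hat g_0}_{\hat H^{-1}}$. The $U$ blocks of $\tilde\Phi q$ and $\hat\Phi q$ are equal. Let $X=I-\tilde\Lambda_L$ and $Y=I-\Lambda_L$. Both have norm at most $1+2/K$, so their powers up to $K$ are $O(1)$. By (\ref{eqn-comm}), $XG_{LL}-G_{LL}Y=O(\eta)$, and telescoping gives $X^jG_{LL}-G_{LL}Y^j=O(K\eta)$ for $j\le K$. For $q=(1-t)^j$, the difference of the $L$ blocks is therefore
\[
X^j(G_{LL}b_L+G_{LU}b_U)-QY^jb_L=O(\zeta).
\]
By linearity, there is $\xi=O(\zeta)$ such that
\begin{equation}\label{eqn-Phi}
\norm{\tilde\Phi q-\hat\Phi q}\le\xi|q|_1\quad\mbox{for all $q$ of degree at most $K$}.
\end{equation}

It remains to compare the minimizers. Fix $k\le K$, let $\hat\pi_k$ be the residual polynomial of the nearby problem, and let $\tilde r=\tilde\Phi\tilde\pi_k$ and $\hat r=\hat\Phi\hat\pi_k$. We claim that
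\begin{equation}\label{eqn-claim}
\tilde r-\hat r=O(\sqrt K\xi).
\end{equation}
Since $|\hat\pi_k|_1=1$, we have $\norm{\tilde r}\le\norm{\tilde\Phi\hat\pi_k}\le\norm{\hat r}+\xi$. This proves (\ref{eqn-claim}) if $\norm{\hat r}\le4\sqrt K\xi$. Otherwise $\norm{\tilde r}\le2\norm{\hat r}$. Let $q=\tilde\pi_k-\hat\pi_k$ and $a=\norm{\hat\Phi q}$. Lemma~\ref{lem-wiener} gives $|q|_1\le2\sqrt Ka/\norm{\hat r}$, so that $\xi|q|_1\le a/2$. By (\ref{eqn-Phi}),
\[
\norm{\hat\Phi\tilde\pi_k-\tilde r}\le\xi(1+|q|_1)\le\xi+a/2 .
\]
Optimality gives $\hat r^T\hat\Phi q=0$ and $\tilde r^T\tilde\Phi q=0$. Consequently,
\[
a^2=(\hat\Phi q)^T(\hat\Phi\tilde\pi_k-\tilde r)+(\hat\Phi q-\tilde\Phi q)^T\tilde r\le a(\xi+a/2)+4\sqrt K\xi a .
\]
Thus $a\le10\sqrt K\xi$, and $\norm{\tilde r-\hat r}\le\xi+3a/2$ proves (\ref{eqn-claim}).

Finally, $\tilde r=G\tilde g_k$ and $\hat r=(Q\oplus G_{UU})(\hat g_k,0)$, where $Q\oplus G_{UU}=G+O(\zeta)$ and $\hat g_k=O(1)$. Hence $\tilde g_k-(\hat g_k,0)=O(\sqrt K\zeta)$. Multiply by the matrix $Z$ of (\ref{eqn-Z}). Since $\norm{\bar y_i}^2\le e^\eta$, we have $Z=O(\sqrt K)$, and the result follows.
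\end{proof}

Note that no condition number and no eigenvalue gap appears in Theorem~\ref{thm-stable}. For $K=n$ we have $\hat g_n=0$, so the relative error after $n$ iterations is at most a polynomial in $n$ times $\eta$. The next example shows that this fails as soon as $\rho/\lambda_1>2$.

\begin{example}\label{ex-threshold}
Fix $\rho>2$ and $1<\beta<\rho/2$, and let $\omega=\rho/\beta-1>1$. Let $n\ge2$ and $H_k=I$. Let $N_0$ be diagonal with distinct entries $1=\lambda_1<\dots<\lambda_n\le\beta$, and let $g_0$ have no zero entry. Consider the run with $\rho_k=\rho$ and $g_1=g_0+(1+\epsilon)y_0$, $\epsilon>0$, that has no other error. Its total error is $\eta=\epsilon$.

From iteration 1 on, the run is exact PCG for $(I,N_1,g_1)$. The matrix $N_1$ has the eigenvector $y_0$ with eigenvalue $t_n=\rho$. Its other eigenvalues $t_1,\dots,t_{n-1}$ are those of the compression of $N_0$ to $y_0^\perp$, and they lie in $[1,\beta]$. Let $a_i$ be the components of $g_1$ in an orthonormal eigenbasis. Then $|a_n|=\epsilon\norm{y_0}$, and $a_1,\dots,a_{n-1}$ do not depend on $\epsilon$. For $\epsilon=0$ the method needs $n$ iterations in all, so $t_1,\dots,t_{n-1}$ are distinct and $a_1,\dots,a_{n-1}$ are nonzero.

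Let $L_i$ be the Lagrange basis for $t_1,\dots,t_n$. As in Example~\ref{ex-delay}, the Cauchy--Schwarz inequality gives $\norm{g_n}^{-2}\le\sum_iL_i(0)^2/a_i^2$. Since $|L_n(0)|\le\omega^{1-n}$ and $\norm{y_0}\ge\norm{g_0}/\beta$,
\[
\liminf_{\epsilon\to0}\frac{\norm{g_n}}{\epsilon\norm{g_0}}\ge\frac{\omega^{n-1}}\beta .
\]
A single linesearch error is thus amplified exponentially in $n$, although the condition number is at most $\beta$.
\end{example}

\section{Finite precision}\label{sec-fp}

Algorithm~\ref{alg-qn} is the direct implementation of (\ref{eqn-update}) for (\ref{qp}). Only one triangle of $N_k$ is stored, so that it stays symmetric. For $\rho_k=1$ it is BFGS in its usual inverse form.

\begin{algorithm}[ht]
\caption{\label{alg-qn}QN with exact linesearch for solving $Hx+c=0$.}
\begin{algorithmic}[0]
\State $k\gets0$; \quad $g_0\gets Hx_0+c$;
\While{$g_k\ne0$}
\State $p\gets-N_kg_k$; \quad $q\gets Hp$; \quad $w\gets N_kq$;
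\State $\mu\gets p^Tq$; \quad $\theta\gets-g_k^Tp/\mu$;
\State $x_{k+1}\gets x_k+\theta p$; \quad $g_{k+1}\gets g_k+\theta q$;
\State $N_{k+1}\gets N_k-(pw^T+wp^T)/\mu+(\rho_k+q^Tw/\mu)\,pp^T/\mu$;
\State $k\gets k+1$;
\EndWhile
\end{algorithmic}
\end{algorithm}

We use the standard model of floating-point arithmetic with unit roundoff $u$, without overflow or underflow, and consider the first $K\ge1$ iterations. In this section $x_k$, $g_k$ and $N_k$ are the computed quantities. Let $\kappa$ be the condition number of $H$. Let $[\alpha,\beta]$ be the smallest interval that contains the eigenvalues of $N_0H$ and all $\rho_k$, and let
\[
\chi=\beta/\alpha,\qquad\eta_0=n^{3/2}K\kappa\chi u,\qquad D=\norm{x_0}_H+\norm{x^*}_H .
\]

\begin{proposition}\label{prop-fp}
Assume that $\eta_0\le c_0$. Then no division by zero occurs and all $N_k$ are positive definite. There are matrices $N_k'$ with $d(N_k',N_k)=O(\eta_0/K)$ such that $(H,N_k',g_k)$ is a run with total error $O(\eta_0)$. In addition, $\norm{Hx_k+c-g_k}_{H^{-1}}=O(\eta_0)D$.
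\end{proposition}

\begin{proof}
Each matrix-vector product, inner product, outer product and scalar multiple is computed with an error of norm $O(n^{3/2}u)$ times the product of the norms of the operands. For sums, the same holds with the sum of the norms \cite[Chapter 3]{Higham}. For the analysis, multiply $x_k$, $p$ and $w$ by $H^{1/2}$, multiply $g_k$, $q$ and $c$ by $H^{-1/2}$, and replace $N_k$ by $H^{1/2}N_kH^{1/2}$. Then $H$ becomes $I$, and each error bound grows by a factor at most $\kappa$. The bounds thus hold with $O(\upsilon)$, where $\upsilon=n^{3/2}\kappa u$. Note that $\upsilon\chi=\eta_0/K$.

Assume inductively that the spectrum of $N_k$ lies in $[\alpha/2,2\beta]$. The computed direction is $p=-N_kg_k-a$, with $\norm{a}=O(\upsilon\beta)\norm{g_k}$. There is a multiple $E$ of a symmetric orthogonal matrix such that $Eg_k=a$. Let $N_k'=N_k+E$. Then $p=-N_k'g_k$ holds exactly, $d(N_k',N_k)=O(\upsilon\chi)$, and the spectrum of $N_k'$ lies in $[\alpha/4,4\beta]$. Let $y_k$ and $(N_k')^+$ be given by Definition~\ref{def-run} for $(I,N_k',g_k)$. The computed quantities satisfy
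\[
q=p+O(\upsilon)\norm p,\qquad\mu=(1+O(\upsilon))\norm p^2>0,\qquad w=N_k'p+O(\upsilon\beta)\norm p .
\]
Each term in the formula for $N_{k+1}$ therefore has norm $O(\beta)$, and differs by $O(\upsilon\beta)$ from the corresponding term of $(N_k')^+$. The eigenvalues of $(N_k')^+$ are $\rho_k$ and those of the compression of $N_k'$ to $p^\perp$. Hence $d(N_{k+1},(N_k')^+)=O(\upsilon\chi)$. In one iteration, an interval containing $[\alpha,\beta]$ and the spectrum thus needs to be widened by a factor at most $e^{O(\upsilon\chi)}$ at each end. As $K\upsilon\chi\le c_0$, the induction continues. With $N_K'=N_K$, we obtain $\nu_k=O(\upsilon\chi)$ for all $k$.

Since $-g_k^Tp=g_k^TN_k'g_k\ge\norm{g_k}\norm p/(16\chi)$, the computed $\theta$ has relative error $O(\upsilon\chi)$. As $\norm{y_k}=|g_k^Tp|/\norm p$, we also have $\norm{y_k}\le\norm{g_k}\le16\chi\norm{y_k}$. It follows that $g_{k+1}=g_k+y_k+O(\upsilon\chi)\norm{y_k}$, that is, $\epsilon_k=O(\upsilon\chi)$.

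In particular $\norm{g_{k+1}}\le(1+O(\upsilon\chi))\norm{g_k}$, so that $g_k$ and $\theta p$ are $O(D)$ throughout. The difference $x_k+c-g_k$ is $O(\upsilon D)$ for $k=0$. As long as its norm is at most $D$, we have $x_k=O(D)$. One iteration then changes it by $O(\upsilon D)$, since the same $\theta$ is used in both updates. It thus remains $O(K\upsilon D)$.
\end{proof}

\begin{theorem}\label{thm-fp}
Let $K$ iterations of Algorithm~$\ref{alg-qn}$ be carried out in floating-point arithmetic.
\begin{itemize}
\item[(i)] If $\rho_k=\rho$, $K=n+m$ with $m\ge0$, and $K\eta_0\le c_0$, then, for an absolute constant $C$ and with $\Omega$ as in Proposition~$\ref{prop-term}$,
\[
\norm{x_{n+m}-x^*}_H\le\big(\sqrt n\,\Omega\,(C\eta_0)^{m+1}+C\eta_0\big)D .
\]
\item[(ii)] If $\rho_k\le2\lambda_1$ for all $k$ and $nK\eta_0\le c_0$, there are $\hat H$, $\hat N$ and $\hat c$ for which $d(\hat H,H)$, $d(\hat N,N_0)$ and $\norm{\hat c-c}_{H^{-1}}/D$ are $O(nK\eta_0)$, and
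\[
\norm{x_k-\hat x_k}_H=O(nK^2\eta_0)D,\qquad k=0,\dots,K.
\]
Here $\hat x_k$ are the exact PCG iterates for $\hat Hx+\hat c=0$, with inverse preconditioner $\hat N$ and initial point $x_0$.
\end{itemize}
\end{theorem}

\begin{proof}
Take the run of Proposition~\ref{prop-fp}, and let $d_0=d(N_0',N_0)$. Replace each parameter $\rho_k$ by $e^{-d_0}\rho_k$. By (\ref{eqn-update}), this increases each $\nu_k$ by at most $d_0$, so the total error remains $O(\eta_0)$. The ratios of the new parameters to the eigenvalues of $N_0'H$ are at most the original ratios $\rho_k/\lambda_i$. By Proposition~\ref{prop-fp}, $x_k$ is within $O(\eta_0)D$ of $H^{-1}(g_k-c)$ in the $H$-norm, and $\norm{g_0}_{H^{-1}}=O(D)$. Part (i) now follows from Proposition~\ref{prop-term}(ii). Part (ii) follows from Theorem~\ref{thm-stable}, with $\hat c=\hat g_0-\hat Hx_0$ and $\hat x_k=\hat H^{-1}(\hat g_k-\hat c)$.
\end{proof}

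Consider BFGS with $B_0=bI$, where $b$ lies between the extreme eigenvalues of $H$, so that $\chi=\kappa$. For every such $b$, $O(\log(n\kappa/\tau))$ bits suffice to reach the error $\tau D$ within $2n$ iterations. If $B_0\preceq2H$ and $n^{7/2}\kappa^2u\le c_0$, then already
\[
\norm{x_n-x^*}_H=O(n^3\kappa^2u)D .
\]

\section{On other updates and nonquadratic functions}\label{sec-other}

The symmetric Huang class \cite{Huang} may be written as
\begin{equation}\label{eqn-huang}
N_{k+1}=N_k^++\psi_kv_kv_k^T,\qquad v_k=V_kN_k\bar y_k,
\end{equation}
where $\psi_k$ is a second parameter. It contains every symmetric update such that $N_{k+1}y_k=\rho_ks_k$ and the range of $N_{k+1}-N_k$ lies in $\spn\{s_k,N_ky_k\}$. Indeed, the range of $N_{k+1}-N_k^+$ then lies in this span and is orthogonal to $y_k$. The Broyden family is the case $\rho_k=1$. The positive definite rank-one updates of Forsgren and Odland \cite{FO},
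\[
B_{k+1}=B_k-\frac{(\gamma_{k+1}g_{k+1}-g_k)(\gamma_{k+1}g_{k+1}-g_k)^T}{(\gamma_{k+1}-1)\,p_k^Tg_k},
\]
are also included. By the Sherman--Morrison formula they satisfy the range condition, and $g_{k+1}^Tp_k=0$ gives $\rho_k=(\gamma_{k+1}-1)/(\gamma_{k+1}\theta_k)$.

The following lemma removes $\psi_k$. Part (i) is Dixon's argument \cite{Dixon}. Part (ii) is a perturbed version, stated in coordinates where the Hessian is the identity.

\begin{lemma}\label{lem-dixon}
Let $(H_k,N_k,g_k)$ be a run. In both cases below there is a run $(H_k,N_k',g_k)$ with $N_0'=N_0$ and with the same $\rho_k$, $s_k$, $y_k$ and $\epsilon_k$.
\begin{itemize}
\item[(i)] If $g_{k+1}=g_k+y_k$ and $(\ref{eqn-huang})$ hold for all $k$, the new run has $\nu_k=0$.
\item[(ii)] Assume that $H_k=I$, that $\rho_k$ and the eigenvalues of $N_k$ lie in $[1/\Gamma,\Gamma]$, and that $|\psi_k|\le\Gamma$, for all $k$. If $\epsilon_k\le\epsilon$ and $(\ref{eqn-huang})$ holds with an error of norm at most $\epsilon$, where $\Gamma^7\epsilon\le c_0$, the new run has $\nu_k=O(\Gamma^7\epsilon)$.
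\end{itemize}
\end{lemma}

\begin{proof}
Adding a multiple of $p_kp_k^T$ to $N_k$, while keeping it positive definite, only rescales $p_k$. This leaves $s_k$ and $y_k$ unchanged, and also $N_k^+$, since $V_kp_k=0$.

Let $h=(g_k+y_k)/\sqrt{\sigma_k}$. From $s_k^Th=0$ and $V_kN_kg_k=0$ we obtain $N_k^+h=v_k$. The matrix $M=N_k^++\psi_kv_kv_k^T$ is positive definite in both cases, and $Mh=\delta v_k$ for $\delta=1+\psi_kv_k^Th$. Here $\delta=1$ if $h=0$, and $\delta=h^TMh/h^TN_k^+h>0$ otherwise. Define
\[
v'=\frac{N_{k+1}g_{k+1}}{\delta\sqrt{\sigma_k}},\qquad N_{k+1}'=N_{k+1}-\psi_kv'v'^T .
\]
This is a modification of the kind just described. In case (i), $v'=v_k$ and $N_{k+1}'=N_k^+$. In case (ii), $\norm{v_k}\le\Gamma$, $\norm h\le\Gamma^2$ and $\delta\ge1/(2\Gamma^2)$. Hence $v'=v_k+O(\Gamma^4\epsilon)$ and $N_{k+1}'=N_k^++O(\Gamma^6\epsilon)$. Since $N_k^+\succeq I/\Gamma$, the result follows.
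\end{proof}

Under the bounds of part (ii), the results of Section~\ref{sec-param} therefore apply to the whole class. Part (i) gives the equivalence with PCG on nonquadratic functions.

\begin{theorem}\label{thm-nonquad}
Let $f$ be twice continuously differentiable with $\nabla^2f\succ0$. Let $x_0,\dots,x_K$ be generated by QN with exact linesearch and any updates $(\ref{eqn-huang})$ for which all $N_k\succ0$, and assume that $\nabla f(x_k)\ne0$ for $k<K$. Let
\[
H_k=\int_0^1\nabla^2f(x_k+t(x_{k+1}-x_k))\,dt\quad(k<K),\qquad\eta=\sum_{k=0}^{K-2}d(H_k,H_{k+1}).
\]
Then there is $\tilde H\succ0$ with $d(\tilde H,H_0\oplus I)\le\eta$ such that $\nabla f(x_k)=Z\tilde g_k$ for $k=0,\dots,K$. Here $Z$ is given by $(\ref{eqn-Z})$, and $\tilde g_k$ are the PCG gradients of $(\tilde H,N_0\oplus R,(\nabla f(x_0),0))$. In addition, Proposition~$\ref{prop-term}$ and Theorem~$\ref{thm-stable}$ hold with $g_k=\nabla f(x_k)$, $H=H_0$ and this $\eta$.
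\end{theorem}

\begin{proof}
Let $g_k=\nabla f(x_k)$ and $H_K=H_{K-1}$. We have $g_{k+1}-g_k=H_k(x_{k+1}-x_k)$ and $g_{k+1}^Tp_k=0$. Hence $x_{k+1}-x_k=s_k$ and $g_{k+1}=g_k+y_k$ in the notation of Definition~\ref{def-run}. Lemma~\ref{lem-dixon}(i) gives a run with $\nu_k=0$ and $\epsilon_k=d(H_k,H_{k+1})$. Now apply Theorem~\ref{thm-equiv}.
\end{proof}

Suppose, for instance, that $f$ is near-quadratic in the sense that any two Hessians on the level set of $x_0$ are within distance $\epsilon\le1/n^2$. Then $\eta\le K\epsilon$, and $2(f(x_k)-\min f)$ is within a factor $e^{2\epsilon}$ of $\norm{g_k}^2_{H_0^{-1}}$. If $B_0\preceq2\nabla^2f$ on the level set, Proposition~\ref{prop-term}(ii) shows that BFGS satisfies
\[
f(x_n)-\min f=O(n^3\epsilon^2)\,(f(x_0)-\min f).
\]
Estimates of this type underlie the classical $n$-step quadratic convergence, see, e.g., \cite{Stoer}. Here both the constant and the admissible $\epsilon$ are polynomial in $n$ and independent of the conditioning.

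\section{Conclusion}\label{sec-concl}

We have shown that perturbed QN with exact linesearch is exact PCG on a larger problem, whose added eigenvalues are, up to the total error, the scaling parameters of the secant condition. The statement covers rounding errors, linesearch errors and nonquadratic functions, and it has a converse. It gives the free parameter of \cite{FO,EF} a precise role. The method computes the PCG iterates stably if $\rho_k\le2\lambda_1$. Above this threshold errors can grow exponentially, but termination is only delayed, by at most about $\log\Omega/\log(1/\eta)$ iterations.

The lower bounds of Examples~\ref{ex-delay} and~\ref{ex-threshold} use chosen errors of the permitted size. We do not claim that a particular rounding mode produces them. The rounding error analysis is complete for the update (\ref{eqn-update}), whereas for the other members of the class it is conditional on the bounds of Lemma~\ref{lem-dixon}(ii). We have not optimized the powers of $n$, $K$ and $\kappa$. Limited-memory methods are not covered in a useful way, since discarding an update is in general not a small perturbation.

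\end{document}
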